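# Player-Specific Congestion Games: Learning Pure Equilibria in Polynomial Time by Trekking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in congestion games where every player has her own reward functions. With singleton or matroid strategy sets these games have pure Nash equilibria, but in general they have no potential, and no decentralized dynamics was known to reach an equilibrium in polynomial time. We give such dynamics by extending the trekking approach from multi-player bandits. The players use no identities, messages, shared randomness or global clock. With exact feedback they reach an exact pure equilibrium from any state, in expected time polynomial in the numbers of players and arms. With noisy feedback on the arms played, and $x$ arrivals and departures over $T$ rounds, they play a pure $\epsilon$-equilibrium in all but $\tilde O(\sqrt{(1+x)T}/\epsilon)$ rounds in expectation, up to a factor polynomial in the size of the game. A lower bound shows that this dependence on $x$, $T$ and $\epsilon$ is optimal up to logarithms when $x\ge2$. We also give a version that needs no bound on the number of players.

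## I. Introduction

A player-specific congestion game is a model of resource sharing in which each player selects one or more arms, and the reward from an arm decreases with the number of players on it. Both the quality of an arm and the effect of crowding may differ across players. The model is natural for wireless networks, where users at different locations see different channel gains and tolerate different amounts of interference. Multi-player bandits with collisions are the special case in which a shared arm pays nothing.

Milchtaich [2] proved that a pure Nash equilibrium exists when each player selects one arm. Ackermann, Röglin and Vöcking [3] extended this to players who select a basis of a matroid. They also showed that the matroid property is the maximal condition on strategy sets that guarantees existence. Both existence proofs yield polynomial algorithms, but these need a coordinator who admits the players one at a time and knows when the resulting chain of moves has ended.

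Much less is known when the players act on their own. Best responses can cycle [2], so the potential arguments used for ordinary congestion games do not apply. Ackermann and Röglin [4] proved polynomial convergence of random best responses when each player has two arms and the resulting graph is a tree or a cycle. They conjectured super-polynomial time in general. This leaves open whether *any* decentralized rule converges in polynomial time, even with exact feedback. We show that one does, on the whole class of [3] and from noisy rewards.

Our starting point is the trekking approach of Hanawal and Darak [1]. Their players never count each other. Each keeps a reserved arm, moves up her ranking when a better arm is vacant, and follows waiting and locking rules that keep these moves from interfering. In a congestion game there is no common ranking, and even a private ranking changes with the loads. However, while a single vacancy travels through the system, every arm is offered at a fixed load. The private rankings are then fixed, and trekking terminates. We use three waiting times to make the players handle one vacancy or one surplus at a time. Random locking brings an arbitrary state into this orderly regime.

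For $K$ arms and at most $m$ players at a time, our results are as follows.

- With exact feedback, Congestion Trekking (CT) reaches an exact pure equilibrium from any state in $O(m^{10}K^7)$ expected rounds and stays there. The bound does not depend on the reward values.
- With noisy feedback and $x$ arrivals and departures, Bandit Congestion Trekking (BCT) spends $\mathrm{poly}(m,K)\sqrt{(1+x)T\log T}/\epsilon$ expected rounds outside pure $\epsilon$-equilibria. It never restarts and assumes no gap between rewards.
- Every algorithm spends $\Omega(\sqrt{xT}/\epsilon)$ such rounds in the worst case, for $x\ge2$ and $T\ge x/\epsilon^2$.
- Adaptive Congestion Trekking (ACT) knows neither the horizon nor a bound on the number $N$ of players. For a fixed population, its expected fraction of rounds outside pure $\epsilon$-equilibria is at most $\delta$ after $\tilde O(\mathrm{poly}(N,K,1/\delta)/\epsilon^2)$ rounds.

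### A. Related Work

Polynomial learning guarantees for congestion games with bandit or semi-bandit feedback appear in [5], [6], and last-iterate learning in symmetric games is studied in [7]. There the players share the reward function of each arm, so the game has a potential. The results of [5], [6] allow strategy sets that are not matroids, and their model is incomparable with ours.

Payoff-based rules for weakly acyclic games [8] and trial-and-error learning [9] need no potential. Their guarantees concern long-run behavior and give no polynomial bound on the convergence time. For general games no such bound is possible [10].

Multi-player bandits with player-dependent means are studied in [11] under hard collisions and in [12] with rewards that depend on the load. These works seek maximal welfare, a different goal from ours, and use synchronized phases. The algorithm of [12] also uses identities and signals through zero rewards. In our model a reward may be almost insensitive to the load, so such signalling is not available. Asynchronous arrivals and departures are treated in [1], [13] for common means and hard collisions.

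Besides trekking, we borrow several ideas. Following a surplus from arm to arm by single exchanges is the method of [2], [3], [14]. The description by overload and underload tokens is due to [4], and vacancy chains are classical in matching markets [15]. Reacting to different events at widely separated rates is familiar from [9]. Rounding to a randomly shifted grid is a standard tool in replicable learning [16]. Our lower bound adapts the change-detection argument of [17].

**Organization of the paper:** Section II defines the model. Section III presents CT, Section IV treats noisy feedback and changing populations, and Section V removes the bound on the number of players. Section VI concludes. The proofs are in the appendix.

## II. Problem Setup

There are $K\ge2$ arms, $T\ge2$ rounds and at most $m$ players in any round. We write $M=mK$ and allow $m>K$.

Player $i$ knows her family $\mathcal F_i$ of feasible subsets of $[K]$ and a value $b_i(S)$ for each $S\in\mathcal F_i$. We assume the following exchange property. For $S,S'\in\mathcal F_i$ and $k\in S\setminus S'$, there is $j\in S'\setminus S$ such that $S-k+j$ and $S'+k-j$ are feasible and

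$$b_i(S)+b_i(S')\le b_i(S-k+j)+b_i(S'+k-j).\tag{1}$$

That is, $b_i$ is a valuated matroid [18]. The case $b_i\equiv0$ gives the matroid games of [3]. If the feasible sets are also singletons, we get the games of [2]. A player ignores arms that lie in none of her feasible sets.

In each round every player plays a feasible set. The *load* $n_k$ is the number of players using arm $k$. On each arm $k$ that she plays, player $i$ observes a reward in $[0,1]$ whose mean, given the past and the current actions, is $\mu_i(k,n_k)$. She observes nothing else. The functions $\mu_i(k,\cdot)$ are unknown and non-increasing on the positive integers, and we set $\mu_i(k,0)=\mu_i(k,1)$.

Given a profile $(S_i)$, the mean reward that player $i$ gets or would get on arm $k$ is

$$w_i(k)=\mu_i\big(k,\,1+|\{i'\ne i:k\in S_{i'}\}|\big).$$

For $y\in\mathbb R^K$, let $f_i(S,y)=b_i(S)+\sum_{k\in S}y(k)$. The profile is a *pure $\epsilon$-equilibrium* if

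$$f_i(S_i,w_i)\ge f_i(S,w_i)-\epsilon\quad\text{for every present player $i$ and every }S\in\mathcal F_i.$$

It is a *pure equilibrium* if this holds with $\epsilon=0$.

Players enter and leave according to an unknown schedule that is fixed in advance, with at most $x$ such events after the start. Each player can count her own rounds, but there is no common numbering of rounds or arms. For $\epsilon\in(0,1]$ we measure performance by

$$R=\mathbb E\,\big|\{t\le T:\text{the profile played in round $t$ is not a pure $\epsilon$-equilibrium}\}\big|.\tag{2}$$

## III. Congestion Trekking Algorithm

We begin with a fixed population whose players can read their vectors $w_i$.

### A. CT Algorithm

Player $i$ keeps a *reserved set* $S_i$, a *table* $y_i\in\mathbb R^K$ and one lock bit per arm. We call the pair $(i,k)$ an *entry*. From now on, $w_i$ refers to the profile of reserved sets.

The only requirement on a state is that $S_i$ maximizes $f_i(\cdot,y_i)$. Any feasible starting set can be accommodated by making $y_i$ large on that set.

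An entry $(i,k)$ is *overrated* if $k\in S_i$ and $y_i(k)>w_i(k)$. It is *underrated* if $k\notin S_i$ and $y_i(k)<w_i(k)$. In either case it is *wrong*. Given a reading $\hat w_i$ of $w_i$, a player corrects an entry by one of two *revisions*.

> **Subroutine: Retreat($k$)**, for $k\in S_i$
>
> 1. Set $y_i(j)\leftarrow\min\{y_i(j),\hat w_i(j)\}$ for $j=k$ and for all $j\notin S_i$.
> 2. Replace $S_i$ by a maximizer of $f_i(\cdot,y_i)$ among $S_i$ and the feasible sets $S_i-k+j$, $j\notin S_i$.
>
> **Subroutine: Trek($k$)**, for $k\notin S_i$
>
> 1. Set $y_i(j)\leftarrow\max\{y_i(j),\hat w_i(j)\}$ for $j=k$ and for all $j\in S_i$.
> 2. Replace $S_i$ by a maximizer of $f_i(\cdot,y_i)$ among $S_i$ and the feasible sets $S_i+k-j$, $j\in S_i$.

Ties are resolved in favor of keeping $S_i$.

Each player divides her own time into *cycles* of $L$ rounds and makes one decision at the end of each cycle. Cycles of different players need not be aligned. Set

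$$\lambda=\frac{1}{10^5\,mM^2},\qquad \gamma=\frac1{100M}.\tag{3}$$

> **Algorithm 1: Congestion Trekking (CT).** At the end of each cycle:
>
> 1. Obtain a reading $\hat w_i$.
> 2. Draw a *ticket* of type $r\in\{1,2,3\}$ with probability $\lambda^r$, and no ticket with the remaining probability.
> 3. Type 1: if some unlocked $k\in S_i$ has $y_i(k)>\hat w_i(k)$, run Retreat($k$) for one such $k$.
> 4. Type 2: if some unlocked $k\notin S_i$ has $y_i(k)<\hat w_i(k)$, run Trek($k$) for one such $k$.
> 5. Type 3: if one of your entries is locked, unlock one.
> 6. After Retreat($k$) or Trek($k$), lock entry $k$ with probability $\gamma$.

A lock only prevents an entry from initiating a revision. Its arm can still serve as the partner $j$ in an exchange.

### B. Analysis of CT Algorithm

We call the readings *reliable* if $\hat w_i=w_i$ at the end of every complete cycle during which the reserved profile did not change. All other readings may be arbitrary, provided they do not anticipate future coin flips. Exact feedback in every round is the case $L=1$.

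**Theorem 1.** *Let a fixed set of at most $m$ players run CT with reliable readings, starting from any state. After at most*

$$4M\lambda^{-3}L=O(m^{10}K^7L)$$

*rounds in expectation, the reserved profile is a pure equilibrium and never changes again.*

The proof has two parts. While unlocked wrong entries remain, revisions lock entries much faster than tickets of type 3 unlock them. The system therefore reaches a state in which no unlocked entry is wrong.

From there, unlocking an entry creates at most one surplus and one vacancy. Retreats move the surplus until it stops, and during this time tables only decrease. Treks then move the vacancy, and tables only increase. Each entry is revised at most once in each chain, so few new locks appear, and eventually every entry is unlocked and none is wrong.

### C. Comparison with Random Best Responses

The dynamics of [4] gives every dissatisfied player the same chance to move. Many surpluses and vacancies can then be present at once, and [4] shows that their number can grow. CT also makes only improving moves when its readings are correct, because the table never overstates the gain of an exchange that is carried out. The essential difference is in how long the players wait. Theorem 1 holds for every game in the class and makes no claim about the uniform schedule.

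## IV. Bandit Congestion Trekking Algorithm

We now build the readings from noisy rewards. A player who tries another arm disturbs the measurements of others, so we use infrequent probes and take medians. Small estimation errors could also start revisions at the wrong time, so we round the estimates. The players then run CT exactly on a nearby game.

For a probing rate $0<\rho\le1/(8m)$, set

$$\sigma=\frac{\epsilon}{K},\quad \eta=\frac{\sigma}{16m},\quad \ell=\Big\lceil\frac2{\eta^2}\Big\rceil,\quad Q=\Big\lceil\frac{8K}{\rho}\big(m+\ln(MT)\big)\Big\rceil,\quad L=2\ell Q.\tag{4}$$

Each entry has a private grid $o_{ik}+\sigma\mathbb Z$, where $o_{ik}\in[0,\sigma)$ is its *offset*. A cycle consists of $Q$ *frames* of $2\ell$ rounds. An entering player starts from any state.

> **Algorithm 2: Bandit Congestion Trekking (BCT)**
>
> 1. At the start of each frame, with probability $\rho$, *probe*: choose a usable arm $k$ uniformly and play a feasible set containing $k$ for the first $\ell$ rounds. The average reward on $k$ is one *sample* for $k$.
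> 2. In all other rounds, play $S_i$.
> 3. At the end of the cycle, for each usable arm $k$:
>    - Let $z_k$ be a median of this cycle's samples for $k$, or $0$ if there are none.
>    - If more than half of these samples are within $2\eta$ of $z_k$, and $z_k$ is within $\eta$ of the grid, redraw $o_{ik}$ uniformly from $[0,\sigma)$.
>    - Let $\hat w_i(k)$ be $z_k$ rounded down to the grid.
> 4. Make the decision of CT with the reading $\hat w_i$.

Write $B=m^{14}K^{11}\ln(MT)/\epsilon^2$. All implied constants below are absolute.

**Proposition 1.** *Consider an interval of at most $T$ rounds in which a fixed set of at most $m$ players runs BCT, starting from any state. The expected number of rounds in which the reserved profile is not a pure $\epsilon$-equilibrium is $O(B/\rho)$.*

With $\rho=1/(8m)$, this is $\mathrm{poly}(m,K)\log T/\epsilon^2$ rounds. A smaller $\rho$ slows recovery but keeps the played profile equal to the reserved profile more often. Balancing the two gives our main result.

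**Theorem 2.** *With $\rho=\min\{1/(8m),\sqrt{(1+x)B/(mT)}\}$, BCT satisfies*

$$R=O\!\left(m^{15/2}K^{11/2}\,\frac{\sqrt{(1+x)\,T\ln(MT)}}{\epsilon}\right)$$

*for every game of Section II and every schedule with at most $x$ arrivals and departures.*

**Theorem 3.** *Let $x\ge2$, $\epsilon\le1/8$ and $T\ge x/\epsilon^2$. There is a singleton game with $m=K=2$ in which every algorithm, even one that knows the reward functions, has*

$$R\ge\frac{\sqrt{xT}}{3072\,\epsilon}$$

*for some schedule with at most $x$ arrivals and departures.*

## V. Adaptive Congestion Trekking Algorithm

BCT uses an upper bound on the number of players. Because it recovers from any state, an incorrect bound does no lasting damage. Each player can therefore increase her guess on her own schedule. Let $A=\lceil K^{12}\epsilon^{-2}\ln(e/\epsilon)\rceil$.

> **Algorithm 3: Adaptive Congestion Trekking (ACT).** Input: $K,\epsilon$.
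>
> For stage $j=1,2,\dots$, run BCT for $T_j=2^{17j}A$ of your own rounds, with $m=2^j$, $\rho=1/(8m)$ and horizon $T_j$.

**Theorem 4.** *Suppose that all arrivals and departures occur in the first $D$ rounds, and that $N\ge1$ players remain. If all players run ACT, then for every $T\ge2$,*

$$R=O\big(NA^{1/17}T^{16/17}+D\log T\big).$$

*In particular, $R\le\delta T$ for all $T$ beyond a threshold of order*

$$(N/\delta)^{17}K^{12}\epsilon^{-2}\ln(e/\epsilon)+\tilde O(D/\delta).$$

The players know none of $N$, $D$, $T$ and $\delta$. As in [1], they never estimate $N$.

## VI. Conclusions and Future Directions

We showed that pure equilibria of player-specific matroid congestion games can be learned in polynomial time by anonymous players who observe only their own rewards. Trekking terminates because rankings are fixed during a vacancy chain, and random locking makes this argument available from any initial state. The same rule tracks a changing population at the optimal rate in $x$, $T$ and $\epsilon$, up to logarithms.

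Our constants and exponents in $m$ and $K$ are large. The results establish polynomial learnability, and finding the right exponents remains open. Players who select several arms were assumed to see the reward of each one, and we do not know whether their total reward would suffice. Our guarantees also say nothing about the welfare of the equilibrium reached.

## Appendix

### Proof of Theorem 1

The proof uses only the monotonicity of the $\mu_i(k,\cdot)$, and not their range. We need two deterministic lemmas.

**Lemma 1.** *Whatever the readings, $S_i$ maximizes $f_i(\cdot,y_i)$ after every revision. If no entry is wrong, the reserved profile is a pure equilibrium.*

**Proof:** Inequality (1) also holds for $f_i(\cdot,y)$, because the linear terms cancel.

Consider Retreat($k$) from $S=S_i$. Lowering the table outside $S$ keeps $S$ optimal. Now lower the value of $k$, and let $f$ be the resulting objective. The set $S$ is still optimal among sets containing $k$. Let $S'$ maximize $f$. If $k\in S'$, then $S$ is optimal. Otherwise (1) gives $j\in S'\setminus S$ with

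$$f(S-k+j)\ge f(S')+f(S)-f(S'+k-j)\ge f(S').$$

For Trek($k$), raising the table on $S$ keeps $S$ optimal. After the value of $k$ is raised, $S$ is optimal among sets avoiding $k$. If a maximizer $S'$ avoids $k$, then $S$ is optimal. Otherwise (1), applied to $k\in S'\setminus S$, gives $j\in S\setminus S'$ with

$$f(S+k-j)\ge f(S')+f(S)-f(S'-k+j)\ge f(S').$$

In both cases the candidates examined by the revision include a global maximizer.

If no entry is wrong, then $y_i\le w_i$ on $S_i$ and $y_i\ge w_i$ off $S_i$. Hence every feasible $S$ satisfies

$$f_i(S,w_i)-f_i(S_i,w_i)\le f_i(S,y_i)-f_i(S_i,y_i)\le0.\qquad\blacksquare$$

Call a state *quiet* if no unlocked entry is wrong. Call a sequence of revisions *orderly* if they occur one at a time, use correct readings, and include a trek only when no unlocked entry is overrated. Entries may become locked at any point of the sequence.

**Lemma 2.** *Unlock one entry in a quiet state. Every orderly sequence of revisions that follows, with no further unlocking, reaches a quiet state within $2M+1$ revisions.*

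**Proof:** For a vector $n$ of non-negative integers, say that the entry $(i,k)$ *fits* $n$ if

$$y_i(k)\le\mu_i(k,n_k)\ \text{ when }k\in S_i,\qquad y_i(k)\ge\mu_i(k,n_k+1)\ \text{ when }k\notin S_i.$$

An entry is wrong exactly when it does not fit the actual load vector. We use the following fact.

$(\ast)$ *Suppose that every value $w_i(j)$ used in step 1 of a revision lies in $[\mu_i(j,n_j+1),\mu_i(j,n_j)]$. Then the revised entry fits $n$ afterwards, and so does every entry that fitted $n$ before.*

To check this for Retreat($k$), note that the new value $y_i(k)=w_i(k)$ lies in its interval. It therefore fits whether or not $k$ is kept. An arm $j$ that stays outside $S_i$ and fitted before receives the minimum of two numbers that are both at least $\mu_i(j,n_j+1)$. An arm $j$ that enters $S_i$ has $y_i(j)\le w_i(j)\le\mu_i(j,n_j)$. No other entry changes.

For Trek($k$), again $y_i(k)=w_i(k)$ fits either way. An arm that stays in $S_i$ and fitted before receives the maximum of two numbers that are at most $\mu_i(j,n_j)$. An arm that leaves has $y_i(j)\ge w_i(j)\ge\mu_i(j,n_j+1)$. This proves $(\ast)$.

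*The first revision.* Let $n$ be the load vector of the quiet state. Among unlocked entries, only the new one can be wrong. If it is not, we are done. Otherwise it is revised, and $(\ast)$ applies because the actual load is $n$. All unlocked entries now fit $n$. If no exchange took place, the state is quiet. Otherwise the load is $n+e_p-e_h$ for some arms $p\ne h$, where $e_k$ denotes a unit vector.

*The surplus chain.* Suppose that the load is $n+e_p-e_h$ with $p\ne h$, and that all unlocked entries fit $n$. An unlocked overrated entry must be of the form $(i,p)$, since only $p$ has a load above $n$.

Its retreat uses $w_i(p)=\mu_i(p,n_p+1)$. It also uses $w_i(j)$ for arms $j\notin S_i$. These differ from $p$, so their loads are $n_j-1$ or $n_j$. Thus $(\ast)$ applies. The new load is $n+e_{p'}-e_h$ for some $p'$. If $p'=h$, the load is $n$ and the state is quiet. Otherwise the same situation recurs.

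During these retreats tables only decrease, and the load of each arm $k$ is at most $n_k+1$. A revised entry $(i,k)$ has value at most $\mu_i(k,n_k+1)$ from then on, so it cannot be overrated again in this chain. There are therefore at most $M$ retreats.

*The vacancy chain.* Suppose that the retreats end at load $n+e_p-e_h$ with $p\ne h$, and put $n'=n+e_p$. All unlocked entries fit $n'$. For players holding $p$ this is because their entries are not overrated. For players not holding $p$ it follows from monotonicity. For other arms the condition is unchanged.

The load is $n'-e_h$. Hence no unlocked entry is overrated, and an unlocked underrated entry must be of the form $(i,h)$. Its trek uses $w_i(h)=\mu_i(h,n'_h)$ and $w_i(j)=\mu_i(j,n'_j)$ for $j\in S_i$. Thus $(\ast)$ applies with $n'$. The new load is $n'-e_{h'}$ for some $h'$, and the same situation recurs.

During these treks tables only increase, and the load of each arm $k$ is at least $n'_k-1$. A revised entry $(i,k)$ has value at least $\mu_i(k,n'_k)$ from then on, so it cannot be underrated again. After at most $M$ treks the state is quiet. $\blacksquare$

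**Proof of Theorem 1:** Call the end of round $t\ge L$ *calm* if no ticket was drawn in rounds $t-L+1,\dots,t$. After a calm time, all readings are correct up to and including the round of the next revision.

Call a state *terminal* if it is quiet and has no locked entry. By Lemma 1 its reserved profile is a pure equilibrium. A terminal state at a calm time never changes, because readings stay correct and no ticket has any effect.

We define an *attempt* that can start from any state. It either aborts or ends in a terminal state at a calm time. In any $L$ consecutive rounds each player makes exactly one decision, so the probability of any ticket in those rounds is at most $2m\lambda\le1/2$.

*Part 1: reaching a quiet state.* Divide time into blocks of $2L$ rounds. Part 1 ends when the midpoint of a block is calm and its state is quiet. The attempt aborts if a ticket of type 3 is drawn earlier.

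The first half of a block has no ticket with probability at least $1/2$. In that case either Part 1 ends, or some player has an unlocked wrong entry at a calm time. In the latter case, the following three events occur together in the second half with probability at least $\lambda^2\gamma/2$:

- she draws a ticket of the matching type;
- nobody else draws a ticket;
- the entry she revises becomes locked.

Thus each block, given the past, ends Part 1 or locks an entry with probability at least $\lambda^2\gamma/4$. At most $M$ locks can occur without a ticket of type 3. The expected number of blocks started is therefore at most

$$\frac{4(M+1)}{\lambda^2\gamma}\le\frac{800M^2}{\lambda^2}.$$

Each block contains $2m$ decisions. The probability of aborting in Part 1 is consequently at most $2m\lambda^3\cdot800M^2/\lambda^2=0.016$.

*Part 2: unlocking the entries.* This part proceeds in *steps*, each starting at a calm time in a non-terminal state. The *level* $r$ of a step is 1 if some unlocked entry is overrated. It is 2 if none is overrated but some unlocked entry is underrated. It is 3 if the state is quiet.

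Call a ticket *effective* if it causes a revision or an unlocking. A step ends $L$ rounds after its first effective ticket. It is *clean* if that ticket has type $r$, and no other ticket is drawn in the same round or in the next $L$ rounds. A clean step ends at a calm time.

Readings are correct up to the first effective ticket. Hence that ticket cannot have type below $r$, and some player would make effective use of a ticket of type $r$. The expected number of $L$-round windows up to and including the one with the first effective ticket is therefore at most $\lambda^{-r}$. A step can fail to be clean in three ways.

- A ticket of type above $r$ appears in these windows. This has probability at most $2m\lambda^{r+1}\lambda^{-r}=2m\lambda$.
- A second ticket is drawn in the round of the first effective ticket. Condition on that round and on the first player, in a fixed order, with an effective ticket in it. Every other player has a ticket with conditional probability at most $2\lambda$, which gives the bound $2m\lambda$.
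- A ticket is drawn in the next $L$ rounds. This has probability at most $2m\lambda$.

The attempt aborts at the first step that is not clean, or when the clean steps have produced $M$ locks. It succeeds when it reaches a terminal state without aborting.

Before an abort, there are at most $M$ initial locks and fewer than $M$ new ones. Hence at most $2M$ steps of level 3 are started. The revisions in clean steps are orderly. By Lemma 2, each step of level 3 is followed by at most $2M+1\le3M$ steps of levels 1 and 2. Part 2 thus has at most $6M^2$ steps of levels 1 and 2, and at most $8M^2$ steps in all.

The probability of an unclean step is at most $8M^2\cdot6m\lambda<0.001$. The expected number of locks in clean steps is at most $6M^2\gamma=0.06M$. By Markov's inequality, $M$ locks occur with probability at most $0.06$.

An attempt therefore succeeds with probability greater than $3/4$. Its expected duration, in units of $L$ rounds, is at most

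$$1600M^2\lambda^{-2}+2M(\lambda^{-3}+1)+6M^2(\lambda^{-2}+1)\le3M\lambda^{-3}.$$

Both bounds hold from every state. Starting a new attempt after each abort gives an expected total of at most $4M\lambda^{-3}L$ rounds. $\blacksquare$

### Proof of Proposition 1

Condition on the state at the start of the interval. This fixes the boundaries of all frames and cycles. We count the first $2L$ rounds as lost, and consider only cycles that end after them.

A sample of player $i$ for arm $k$ is *good* if no other player probes during it, the reserved profile is constant during it, and it lies within $\eta$ of the corresponding $w_i(k)$. A *failure* is a triple (player, arm, cycle) for which the good samples are not a strict majority. This includes the case of no samples.

**Lemma 3.** *The expected number of failures is at most 1.*

**Proof:** Fix a player, an arm $k$ and a cycle. For each frame let $\xi=1$ if it yields a good sample for $k$, let $\xi=-1$ if it yields any other sample for $k$, and let $\xi=0$ otherwise. A failure means that $\sum\xi\le0$.

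At most $m$ frames have another player's decision in their first half. These frames are determined in advance, and for them we use $2^{-\xi}\le2$.

For any other frame, condition on the history up to the end of the first half of the preceding frame. Each other player has at most one first half that overlaps ours, and it begins after the conditioning time. So, given that our player probes $k$, somebody else probes during the sample with probability at most $m\rho\le1/8$.

If nobody does, the load on $k$ is constant. The sample then has mean $w_i(k)$ and variance at most $1/(4\ell)$. By Chebyshev's inequality it errs by more than $\eta$ with probability at most $1/8$.

A sample is thus good with probability at least $3/4$. If $q\ge\rho/K$ is the probability of probing $k$, then

$$\mathbb E[2^{-\xi}\mid\text{history}]\le1-q+q\Big(\frac34\cdot\frac12+\frac14\cdot2\Big)\le1-\frac{\rho}{8K}.$$

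By Markov's inequality and (4),

$$\Pr\Big[\sum\xi\le0\Big]\le2^m\Big(1-\frac\rho{8K}\Big)^{Q-m}\le e^{m-\rho Q/(8K)}\le\frac1{MT}.$$

There are at most $MT$ triples. $\blacksquare$

**Lemma 4.** *The expected number of redraws of offsets is at most $2M+2$.*

**Proof:** Call $o_{ik}$ *unsafe* if one of $\mu_i(k,1),\dots,\mu_i(k,m)$ is within $4\eta$ of its grid. A fresh offset is unsafe with probability at most $8m\eta/\sigma=1/2$.

Consider a redraw that does not come from a failure. A strict majority of the samples is good, and a strict majority is within $2\eta$ of $z_k$. Some sample has both properties, so $z_k$ is within $3\eta$ of $\mu_i(k,n)$ for some $1\le n\le m$. Since $z_k$ is within $\eta$ of the grid, the discarded offset was unsafe. This argument holds even if the reserved profile changed during the cycle.

At most $M$ offsets are unsafe initially, and every later unsafe offset is produced by a redraw. The number $Z$ of redraws is bounded because the interval is finite. By Lemma 3 it satisfies $\mathbb EZ\le1+M+\mathbb EZ/2$. $\blacksquare$

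**Proof of Proposition 1:** For the current offsets, let $\bar\mu_i(k,n)$ be $\mu_i(k,n)$ rounded down to the grid of $(i,k)$. These functions are non-increasing in $n$, so Theorem 1 applies to the rounded game. Rounding lowers the value of any feasible set by an amount between $0$ and $K\sigma=\epsilon$. Hence a pure equilibrium of the rounded game is a pure $\epsilon$-equilibrium of the original game.

Call a round a *shock* if it contains a redraw or ends a cycle with a failure. By Lemmas 3 and 4, the expected number of shocks is at most $2M+3$.

Consider a cycle during which the reserved profile is constant and whose last round is not a shock. For each arm $k$, a strict majority of the samples is within $\eta$ of $w_i(k)$. The median $z_k$ is therefore within $\eta$ of $w_i(k)$, and those samples are within $2\eta$ of $z_k$. Since no redraw occurred, $z_k$ is more than $\eta$ from the grid. Thus $z_k$ and $w_i(k)$ round to the same point, and the reading is correct for the rounded game.

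Now start either at the end of round $2L$ or just after a shock. Consider an auxiliary process with the same state and randomness, in which offsets are frozen and every reading that reliability requires to be correct is replaced by the correct one. It is an execution of CT on the rounded game with reliable readings, and it agrees with BCT until the next shock. By Theorem 1, the conditional expected number of rounds up to the next shock with a reserved profile that is not a pure $\epsilon$-equilibrium is at most $4M\lambda^{-3}L$.

The starting times are stopping times, and their expected number is at most $2M+4$. The total is therefore at most

$$2L+(2M+4)\cdot4M\lambda^{-3}L\le26M^2\lambda^{-3}L.$$

By (3), $M^2\lambda^{-3}=O(m^{11}K^8)$. By (4), $L=O\big(m^3K^3\ln(MT)/(\rho\epsilon^2)\big)$. Their product is $O(B/\rho)$. $\blacksquare$

### Proof of Theorem 2

The schedule divides the horizon into at most $x+1$ intervals with a fixed population, and Proposition 1 applies to each. The played profile differs from the reserved profile only when somebody probes, which has probability at most $m\rho$ in any round. Hence

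$$R\le O\big((1+x)B/\rho\big)+m\rho T.$$

If $\rho=\sqrt{(1+x)B/(mT)}$, this is $O(\sqrt{m(1+x)BT})$. Otherwise $\sqrt{m(1+x)BT}\ge T/8$, and the same bound follows from $R\le T$. Substituting $B$ gives the claim. $\blacksquare$

### Proof of Theorem 3

Player 1 is always present and has Bernoulli rewards. Arm 1 has mean $1/2$. Arm 2 has mean $1/2+2\epsilon$ when she is alone on it, and $1/2-2\epsilon$ when it is shared. A second player can use only arm 2. She is present except during certain windows, each of which costs one departure and one arrival.

A round counts towards $R$ if player 1 plays arm 2 while the second player is present, or arm 1 while she is absent.

Let $J=\lfloor\epsilon\sqrt{T/x}\rfloor\ge1$ and $W=\lceil J/\epsilon^2\rceil$. Take $\lfloor x/2\rfloor$ consecutive segments, each made of $J$ windows of $W$ rounds. Their total length is at most $xJ^2/\epsilon^2\le T$. We fix the schedule one segment at a time. Given the earlier choices, let $P$ be the law of player 1's history when the current segment has no absence.

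*Case 1.* In every window of the segment, the expected number of plays of arm 2 under $P$ exceeds $1/(512\epsilon^2)$. We schedule no absence, and the segment contributes at least $J/(512\epsilon^2)$ to $R$.

*Case 2.* Some window has at most $1/(512\epsilon^2)$ expected plays of arm 2. We schedule an absence in that window, and call the resulting law $P'$. For $\epsilon\le1/8$,

$$\mathrm{KL}\big(\tfrac12-2\epsilon\,\big\|\,\tfrac12+2\epsilon\big)=4\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2.$$

By the chain rule, $\mathrm{KL}(P\|P')\le1/8$ for the history up to the end of the window. By Pinsker's inequality, the total variation distance is at most $1/4$. The expected number of plays of arm 2 in the window under $P'$ is then at most $1/(512\epsilon^2)+W/4\le W/2$. The segment contributes at least $W/2\ge J/(512\epsilon^2)$.

Later choices do not affect earlier segments. Using $\lfloor x/2\rfloor\ge x/3$ and $J\ge\frac\epsilon2\sqrt{T/x}$, we get $R\ge\sqrt{xT}/(3072\epsilon)$. $\blacksquare$

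### Proof of Theorem 4

Let $E_j=T_1+\dots+T_j$ and $E_0=0$. In all but the first $D$ of the rounds $E_{j-1}+1,\dots,E_j$, the population is fixed and all $N$ players are in stage $j$. We claim that this common part contributes $O(N2^{16j}A)$ to $R$.

If $2^j<N$, the claim follows from $T_j\le N2^{16j}A$. Otherwise Proposition 1 applies with $m=2^j$ and $\rho=1/(8m)$. Since $\ln(mKT_j)=O(mK\ln(e/\epsilon))$, its bound is

$$O\big(m^{15}K^{11}\epsilon^{-2}\ln(mKT_j)\big)=O(m^{16}A).$$

Probes add at most $N\rho T_j\le Nm^{16}A$ rounds in expectation. This proves the claim.

Let $J$ be the least index with $E_J\ge T$. If $J=1$, then $R\le T\le2A^{1/17}T^{16/17}$. Otherwise $T\ge T_{J-1}$, so $2^J\le2(T/A)^{1/17}$ and $J=O(\log T)$. Summing over the stages gives

$$R\le JD+O(N2^{16J}A)=O\big(D\log T+NA^{1/17}T^{16/17}\big).\qquad\blacksquare$$
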